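\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\bstar}{\beta^*}
\newcommand{\hatbb}{\hat{\beta}^B}
\DeclareMathOperator{\sign}{sign}

\title{A short proof of the optimistic-rate lower bounds\\ for $\ell_1$-regularized regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Foygel and Srebro showed that $\ell_1$-regularized regression with Gaussian covariates can have excess prediction error of order $\frac1n+\frac{\sigma}{\sqrt n}$, up to logarithmic factors and however it is tuned, once either sparsity or restricted isometry is given up. We derive both of their theorems from a short sign argument: a covariate with a positive fitted coefficient is positively correlated with the residual, whereas a constant fraction of the covariates are negatively correlated with the noise. The argument takes no union bound over supports, and it removes the logarithmic factors. A supplementary lemma treats identity covariance in arbitrarily large dimension, where the original proof pads the design with zero covariates.
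\end{abstract}

\section{Introduction}

Our setting is the Gaussian linear model
\[
y=x^T\bstar+\sigma z,\qquad x\sim N(0,\Sigma)\text{ in }\R^p,\qquad z\sim N(0,1)\text{ independent of }x .
\]
A predictor $\beta\in\R^p$ is judged by its excess error on a fresh observation,
\[
\Err(\beta)=\EE\big[(y-x^T\beta)^2\big]-\sigma^2=(\beta-\bstar)^T\Sigma(\beta-\bstar).
\]
We collect $n$ independent observations as $Y=X\bstar+\sigma\xi$, where $\xi\sim N(0,\mathbf I_n)$ and $X$ has columns $X_1,\dots,X_p\in\R^n$. The estimator of interest is the Lasso \citep{Lasso} in its constrained form,
\[
\hatbb\in\arg\min_{\|\beta\|_1\le B}\|Y-X\beta\|_2^2 .
\]

Two kinds of upper bound are known for this estimator. If $\bstar$ is $k$-sparse and a restricted eigenvalue condition holds, the error obeys the fast rate $\sigma^2k\log(p)/n$ \citep{BRT}. For bounded data and $\|\bstar\|_1\le1$, with no condition on correlations, it obeys the optimistic rate $\frac1n+\frac\sigma{\sqrt n}$ up to logarithmic factors \citep{SST}. \citet{FS} proved that the optimistic rate cannot be improved, apart from logarithms, if just one of the two hypotheses behind the fast rate is dropped. Their bounds hold for all $B$ at once, so $B$ may be chosen with knowledge of both the sample and $\bstar$. For this reason they are not direct consequences of minimax bounds over $\ell_1$-balls \citep{DJ,RWY}.

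Later lower bounds concern somewhat different problems. \citet{DHL} give a simple $2$-sparse example with error of order $1/\sqrt n$, and \citet{ZWJ} obtain the same order for coordinate-separable penalties; both use deterministic designs and in-sample error. \citet{LS} find sharp rates for Gaussian designs with diagonal covariance, for each fixed penalty in a wide range. We know of no later proof of the two theorems of \citet{FS} themselves.

We give a shorter proof of these theorems. Three ideas are kept from \citet{FS}: a solution with at most $n$ nonzero entries must miss part of a dense signal; one extra covariate can make a dense representation of a $2$-sparse signal cheaper in $\ell_1$-norm; and the optimality conditions, together with an upper bound on singular values, force a large error. (For related uses of the optimality conditions, see \citealp{BRT}, \citealp[Theorem~7.1]{LPTV}, and \citealp{Bellec}.) The changes are as follows.
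\begin{itemize}
\item {\bf Only the sign of the Lagrange multiplier is used.} The original proof projects the multiplier away on the set of positive coefficients. That set depends on the solution, so a chi-square lower bound is needed uniformly over subsets, along with a matrix bound uniformly over supports. We work with one set of covariates, determined by their correlation with the noise, and with the norm of one Gaussian matrix.
\item {\bf The dense vector takes two values.} We replace the harmonic sequence by a sum of two flat vectors, one for each term of the rate. Flat vectors are the classical hard instances for $\ell_1$-balls \citep{DJ}, and with them every sum becomes a count.
\item {\bf The argument is made once.} Both designs satisfy the same deterministic inequality, (\ref{eq:miss}) below, and Lemma~\ref{lem:main} turns that inequality into the two lower bounds.
\end{itemize}

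\section{Results}

We use the conventions of \citet{FS}. A sample is any point in the support of the sampling distribution. When the minimizer $\hatbb$ is not unique, the bounds are asserted for a suitable choice of it.

The first theorem has independent covariates and a coefficient vector that is bounded in $\ell_1$-norm but not sparse.

\begin{theorem}\label{thm:dense}
Let $n\ge30$, $p\ge3n$, $\sigma\ge0$ and $\Sigma=\mathbf I_p$. There is a $\bstar\in\R^p$ with $\frac12\le\|\bstar\|_2\le\|\bstar\|_1\le1$ for which the following hold.
\begin{enumerate}
\item[(a)] On every sample, $\Err(\hatbb)\ge\frac1{256n}$ for all $B\ge0$.
\item[(b)] If $0<\sigma\le\sqrt n/100$, then with probability at least $\frac12$ we have $\Err(\hatbb)\ge\frac{\sigma}{10^5\sqrt n}$ simultaneously for all $B\ge0$.
\end{enumerate}
\end{theorem}

The second has a sparse coefficient vector, with covariates that are orthonormal on its support but correlated elsewhere.

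\begin{theorem}\label{thm:sparse}
Let $n\ge30$, $p\ge3n$ and $\sigma\ge0$. There are a $2$-sparse $\bstar\in\R^p$ with $\frac12\le\|\bstar\|_2\le\|\bstar\|_1\le1$, and a covariance matrix $\Sigma$ with spectral norm $\|\Sigma\|_{sp}\le2$ whose restriction to the support of $\bstar$ is the identity, for which the following hold.
\begin{enumerate}
\item[(a)] On every sample, $\Err(\hatbb)\ge\frac1{1024n}$ for all $B\ge0$.
\item[(b)] If $0<\sigma\le\sqrt n/100$, then with probability at least $\frac12$ we have $\Err(\hatbb)\ge\frac{\sigma}{10^5\sqrt n}$ simultaneously for all $B\ge0$.
\end{enumerate}
\end{theorem}

With $L=\log\max\{3n,\lceil\sqrt n/\sigma\rceil\}$, the four corresponding bounds in \citet{FS} are
\[
\frac1{32n\log^2(3n)},\qquad\frac\sigma{102400\sqrt n\,L^2},\qquad\frac1{288n\log^2(3n)},\qquad\frac\sigma{409600\sqrt n\,L^2}.
\]
Since $L^2\ge\log^2(3n)>20$, the statements above imply theirs.

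One point about the dimension deserves mention. \citet{FS} work with $p\le\max\{3n,\lceil\sqrt n/\sigma\rceil\}$ and reach larger $p$ by appending zero covariates. This is allowed in Theorem~\ref{thm:sparse}, but it does not preserve $\Sigma=\mathbf I_p$ in Theorem~\ref{thm:dense}; without padding, their calculation has $\log^2(p)$ in the denominator. Lemmas~\ref{lem:path} and~\ref{lem:main} below suffice for all of Theorem~\ref{thm:sparse}, and for Theorem~\ref{thm:dense} in their range of $p$, with or without padding. Lemma~\ref{lem:null} is needed only to obtain Theorem~\ref{thm:dense}(b) as stated when $p>9n$.

\section{Proofs}

It is convenient to work with the penalized problem.

\begin{definition}
A \emph{Lasso solution at level $\lambda>0$} is a minimizer of $\frac12\|Y-X\beta\|_2^2+\lambda\|\beta\|_1$. Equivalently, its residual $r=Y-X\beta$ satisfies
\begin{equation}\label{eq:kkt}
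|X_j^Tr|\le\lambda\ \text{ for all }j,\qquad X_j^Tr=\lambda\sign(\beta_j)\ \text{ whenever }\beta_j\ne0 .
\end{equation}
We write $\LL$ for the set of Lasso solutions, over all levels $\lambda>0$, with at most $n$ nonzero entries.
\end{definition}

The next lemma is standard \citep[for the sparsity claim see][]{Rosset,Tibs13}, and we recall the argument. Because $\Err$ is continuous, it reduces both theorems to lower bounds on $\inf_{\LL}\Err$.

\begin{lemma}\label{lem:path}
On every sample, $\LL$ contains a solution at each level $\lambda>0$, and the closure of $\LL$ contains a choice of $\hatbb$ for each $B\ge0$.
\end{lemma}

\begin{proof}
If $\beta$ has more than $n$ nonzero entries, there is a $\delta\ne0$ supported on these entries with $X\delta=0$ and $\sum_j\sign(\beta_j)\delta_j\le0$. Move from $\beta$ along $\delta$ until an entry vanishes. This keeps $X\beta$ fixed and does not increase $\|\beta\|_1$. Repeating, we see that the penalized and constrained problems both have minimizers with at most $n$ nonzero entries.

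Let $\beta^0$ be an unconstrained least-squares solution of smallest $\ell_1$-norm, and let $B_0=\|\beta^0\|_1$. If $B_0=0$, then $0\in\LL$ serves for every $B$. Otherwise, for $B<B_0$, take an $n$-sparse $\hatbb$ with residual $r$. It is not a least-squares solution, so $\lambda=\|X^Tr\|_\infty>0$. First-order optimality gives $r^TX\hatbb=\max_{\|b\|_1\le B}r^TXb\ge\lambda\|\hatbb\|_1$, which forces (\ref{eq:kkt}). Thus $\hatbb\in\LL$. Finally, $\hatbb$ fits at least as well as $(B/B_0)\beta^0$, so any limit point as $B\uparrow B_0$ is a least-squares solution, and it serves for all $B\ge B_0$.
\end{proof}

Both constructions use the vector $\tau\in\R^{2n}$ given by
\[
\tau_j=\frac1{16n}+\frac{\mathbf 1\{j\le m\}}{8m},\qquad m=\min\big\{\lceil\sqrt n/\sigma\rceil,\,2n\big\},
\]
with $m=2n$ if $\sigma=0$. Note that $\|\tau\|_2\le\|\tau\|_1=\frac14$. The following two lemmas are proved in Section~\ref{sec:lemmas}.

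\begin{lemma}\label{lem:main}
Let $n\ge30$. Suppose that $x=Ag$ for a matrix $A$ and $g\sim N(0,\mathbf I_d)$, with $x_j=g_j$ for $j\le2n$. Suppose also that, for some $c\ge\frac14$ and on every sample,
\begin{equation}\label{eq:miss}
\Err(\beta)\ge c\sum_{j\le2n:\ \beta_j\le0}\tau_j^2\qquad\text{for all }\beta\in\LL .
\end{equation}
\begin{enumerate}
\item[(a)] On every sample, $\inf_\LL\Err\ge\frac c{256n}$.
\item[(b)] Let $0<\sigma\le\sqrt n/100$. If $d\le9n$ or $\sqrt n/\sigma>2n$, then $\inf_\LL\Err\ge\frac\sigma{10^5\sqrt n}$ with probability at least $\frac12$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:null}
Let $F_j$ be the event that some Lasso solution, at some level, has $\beta_j>0$. If $\Sigma=\mathbf I_p$, and $\bstar_j$ is one of $q$ zero entries of $\bstar$, then $\PP(F_j)\le n/q$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:dense}}

Take $\bstar=(\tau,\frac12,0,\dots,0)$, so that $\|\bstar\|_2\ge\frac12$ and $\|\bstar\|_1=\frac34$. Since $\Err(\beta)=\|\beta-\bstar\|_2^2$, inequality (\ref{eq:miss}) holds with $c=1$. Lemma~\ref{lem:main}, with $g=x$, proves (a). It also proves (b), except in the following case.

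\paragraph{Proof of (b) when $p>9n$ and $\sqrt n/\sigma\le2n$.}
Here $m=\lceil\sqrt n/\sigma\rceil$. Fix $j\le m$. If $\bstar_j$ is replaced by $0$, there are more than $7n$ zero entries, and $F_j$ has probability at most $\frac17$ by Lemma~\ref{lem:null}. Given $X$, this replacement shifts the mean of $Y\sim N(X\bstar,\sigma^2\mathbf I_n)$ by $\tau_jX_j$, which changes its law by at most $\tau_j\|X_j\|_2/(2\sigma)$ in total variation. Since $\EE\|X_j\|_2\le\sqrt n$ and $\tau_j\le\frac1{4m}$, under the true $\bstar$ we have
\[
\PP(F_j)\le\frac17+\frac{\tau_j\sqrt n}{2\sigma}\le\frac17+\frac18<\frac13 .
\]
By Markov's inequality, with probability at least $\frac12$ at most $2m/3$ of the events $F_1,\dots,F_m$ occur. In that case (\ref{eq:miss}) gives $\inf_\LL\Err\ge\frac m3\cdot\frac1{64m^2}\ge\frac\sigma{384\sqrt n}$, because $m\le2\sqrt n/\sigma$. \qed

\subsection{Proof of Theorem~\ref{thm:sparse}}

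We use the design of \citet{FS} with different weights. Let $g=(u,w_1,w_2)\in\R^{2n}\times\R\times\R$ be standard Gaussian, and set
\[
v=\tfrac23(w_1+w_2)-\tau^Tu,\qquad x=(u,v,w_1,w_2,0,\dots,0)=Ag .
\]
Let $\bstar$ equal $\frac12$ at $w_1$ and $w_2$, and $0$ elsewhere. Then $\|\bstar\|_1=1$, $\|\bstar\|_2=1/\sqrt2$, and $\Sigma=AA^T$ is the identity on the support of $\bstar$. Also $A^TA=\mathbf I+aa^T$ with $a=(-\tau,\frac23,\frac23)$, so $\|\Sigma\|_{sp}\le1+\frac1{16}+\frac89<2$.

Since $d=2n+2\le9n$, the theorem follows from Lemma~\ref{lem:main} once we check (\ref{eq:miss}) with $c=\frac14$. Let $\beta\in\LL$ have level $\lambda$ and residual $r$. The coefficients $\beta_{w_1}$ and $\beta_{w_2}$ are not both positive, for otherwise (\ref{eq:kkt}) would give
\[
\tfrac43\lambda=\tfrac23(X_{w_1}+X_{w_2})^Tr=\Big(X_v+\sum_{j\le2n}\tau_jX_j\Big)^Tr\le\tfrac54\lambda .
\]
Now expand
\[
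\Err(\beta)=\sum_{j\le2n}(\beta_j-\beta_v\tau_j)^2+\sum_{i=1}^2\big(\beta_{w_i}+\tfrac23\beta_v-\tfrac12\big)^2 .
\]
If $\beta_v\ge\frac12$, each $j$ with $\beta_j\le0$ contributes at least $\frac14\tau_j^2$ to the first sum. If $\beta_v<\frac12$, an index $i$ with $\beta_{w_i}\le0$ contributes at least $\frac1{36}>\frac14\|\tau\|_2^2$ to the second. Either way, (\ref{eq:miss}) holds. \qed

\section{Proofs for Lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma~\ref{lem:main}}

Each $\beta\in\LL$ vanishes on at least $n$ of the first $2n$ coordinates, so (\ref{eq:miss}) gives $\Err(\beta)\ge cn/(16n)^2$. This is (a). If $\sqrt n/\sigma>2n$, this bound exceeds $\frac\sigma{512\sqrt n}$, and (b) follows too. So assume that $d\le9n$ and $m=\lceil\sqrt n/\sigma\rceil\ge100$.

Write $X=GA^T$, where $G$ is an $n\times d$ standard Gaussian matrix independent of $\xi$. Then $X_j=G_j$ for $j\le2n$. Define
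\[
J=\big\{j\le m:\ G_j^T\xi\le-\tfrac12\|\xi\|_2\big\}.
\]
We claim that, with probability at least $\frac12$,
\begin{equation}\label{eq:good}
|J|\ge m/5,\qquad\|\xi\|_2\ge\sqrt n/2,\qquad\|G\|_{sp}\le5\sqrt n .
\end{equation}
Given $\xi$, the size $|J|$ is binomial with mean at least $0.3m$ and variance at most $m/4$. By Chebyshev's inequality, the first bound fails with probability at most $\frac{25}m\le\frac14$. Likewise $\|\xi\|_2^2$ has mean $n$ and variance $2n$, so the second fails with probability at most $\frac{32}{9n}<\frac18$. The third fails with probability less than $\frac18$, by the standard bound $\PP(\|G\|_{sp}>\sqrt n+\sqrt d+t)\le2e^{-t^2/2}$ \citep[Corollary~5.35]{Vershynin} at $t=\sqrt n$.

Assume (\ref{eq:good}), and take any $\beta\in\LL$. If $\beta_j\le0$ for at least half of the indices in $J$, then (\ref{eq:miss}) and $m\le2\sqrt n/\sigma$ give
\[
\Err(\beta)\ge\frac14\cdot\frac m{10}\cdot\frac1{64m^2}\ge\frac\sigma{5120\sqrt n}.
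\]
Otherwise $\beta_j>0$ for at least $m/10$ indices $j\in J$. Let $\eta=A^T(\bstar-\beta)$, so that $\Err(\beta)=\|\eta\|_2^2$ and the residual is $r=G\eta+\sigma\xi$. For each such $j$ we have $G_j^Tr>0$ by (\ref{eq:kkt}), that is,
\[
(G^TG\eta)_j>-\sigma G_j^T\xi\ge\sigma\sqrt n/4 .
\]
Squaring and summing,
\[
\frac m{10}\cdot\frac{\sigma^2n}{16}\le\|G^TG\eta\|_2^2\le625n^2\,\Err(\beta).
\]
Hence $\Err(\beta)\ge\frac{m\sigma^2}{10^5n}\ge\frac\sigma{10^5\sqrt n}$. \qed

\subsection{Proof of Lemma~\ref{lem:null}}

We delete column $j$ and compare the resulting path of residuals with a standard Brownian motion $W$. Deleting a null column is a familiar device at a fixed penalty \citep[e.g.,][]{Drysdale}, and the use of an ordering to control a whole path is in the spirit of work on ordered linear smoothers \citep{Kneip,BY}. We need two classical facts, for $t>0$.
\begin{itemize}
\item The reflection principle: $\PP(\max_{s\le T}W(s)>t)=\PP(|W(T)|>t)$.
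\item The inequality of \citet{Slepian}: if $(U_i)$ and $(V_i)$ are countable centered Gaussian families with $\EE U_i^2=\EE V_i^2$ and $\EE U_iU_k\ge\EE V_iV_k$ for all $i,k$, then $\PP(\sup_iU_i>t)\le\PP(\sup_iV_i>t)$.
\end{itemize}

Let $\gamma_\lambda$ be a Lasso solution at level $\lambda$ computed without column $j$, extended by zero in coordinate $j$. Put
\[
\theta_\lambda=(Y-X\gamma_\lambda)/\lambda,\qquad Z_\lambda=X_j^T\theta_\lambda .
\]
By strict convexity of the squared loss, $\theta_\lambda$ does not depend on the choice of $\gamma_\lambda$. Since $\bstar_j=0$, the family $(\theta_\lambda)_{\lambda>0}$ is independent of $X_j$. By (\ref{eq:kkt}), for all $b\in\R^p$,
\begin{equation}\label{eq:dual}
\theta_\lambda^TXb\le\|b\|_1-|b_j|+b_jZ_\lambda,\qquad\text{with equality at }b=\gamma_\lambda .
\end{equation}

\paragraph{One level.}
Let $\beta$ be a solution at level $\lambda$ using all columns, and let $\theta=(Y-X\beta)/\lambda$. Then $\theta^TXb\le\|b\|_1$ for all $b$, with equality at $b=\beta$. Together with (\ref{eq:dual}), this gives
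\[
\lambda\|\theta_\lambda-\theta\|_2^2=(\theta_\lambda-\theta)^TX(\beta-\gamma_\lambda)\le\beta_jZ_\lambda-|\beta_j| .
\]
So $\beta_j>0$ implies $Z_\lambda\ge1$. Also $\beta_j=0$ implies $\theta_\lambda=\theta$, and hence $|Z_\lambda|\le1$. Thus if $|Z_\lambda|>1$, then $j$ lies in the support of every solution at level $\lambda$. At most $n$ indices have this property, by Lemma~\ref{lem:path}, and by symmetry the $q$ null indices are equally likely to have it. Therefore
\begin{equation}\label{eq:one}
\PP(|Z_\lambda|>1)\le n/q\qquad\text{for each }\lambda>0 .
\end{equation}

\paragraph{All levels.}
For $\lambda>\mu>0$, use (\ref{eq:dual}) at both levels and the identity $X(\gamma_\mu-\gamma_\lambda)=\lambda\theta_\lambda-\mu\theta_\mu$ to get
\[
0\le(\theta_\mu-\theta_\lambda)^TX(\gamma_\mu-\gamma_\lambda)=(\lambda-\mu)\,\theta_\lambda^T(\theta_\mu-\theta_\lambda)-\mu\|\theta_\mu-\theta_\lambda\|_2^2 .
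\]
It follows that $\theta_\lambda^T\theta_\mu\ge\|\theta_\lambda\|_2^2$, and so $\|\theta_\lambda\|_2\le\|\theta_\mu\|_2$.

Now condition on $Y$ and on all columns other than $X_j$. Then $(Z_\lambda)$ is a centered Gaussian process with the same variances as $\big(W(\|\theta_\lambda\|_2^2)\big)$, and with covariances at least as large. Its supremum over $\lambda\ge\mu$ can be computed on a countable dense subset of $\{\theta_\lambda:\lambda\ge\mu\}$. The two facts above give, conditionally,
\[
\PP\Big(\sup_{\lambda\ge\mu}Z_\lambda>t\Big)\le\PP\Big(\max_{s\le\|\theta_\mu\|_2^2}W(s)>t\Big)=\PP(|Z_\mu|>t).
\]
Let $t\uparrow1$, noting that $Z_\mu$ has no atom at $\pm1$, and remove the conditioning. By (\ref{eq:one}), $\PP(\sup_{\lambda\ge\mu}Z_\lambda\ge1)\le n/q$ for every $\mu>0$. On $F_j$ we have $Z_\lambda\ge1$ for some $\lambda>0$, so letting $\mu\downarrow0$ gives $\PP(F_j)\le n/q$. \qed

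\end{document}
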